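# Performance Loss of Finite-Order H-Infinity Controllers with FIR Structure: A Sharp Lower Bound for a Class of SISO Time-Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gumussoy (2012) built optimal H-infinity controllers from finitely many integrators, delays and finite impulse response (FIR) blocks for single-input-single-output (SISO) plants whose chains of zeros lie on one side of the imaginary axis. We determine what such controllers achieve when chains lie on both sides. We assume commensurate numerator delays, finitely many unstable poles, no roots or root chains on the imaginary axis, and a nondegenerate mixed sensitivity problem. The controller has $n$ states and any number of delays, none shorter than a fixed $\tau$ that is at most the smallest delay step of the plant. The least possible loss of performance is then $(e\kappa\tau/8n)^{2n}e^{o(n)}$, where $\kappa$ is a logarithmic capacity determined by the numerator alone. It vanishes exactly when the numerator is a product of two one-sided factors. Otherwise no finite order is optimal, and the rate is attained by a controller whose only growing part is one FIR block with $O(n)$ delays.

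## 1. Introduction

A controller for a time-delay plant is assembled from integrators, delay lines and FIR blocks. An optimal $\mathcal H^\infty$ controller is useful to the extent that finitely many such parts reproduce it. What is known about this depends on the plant.

1. *Rational plants with input/output delays.* A rational system and an FIR block of finite order suffice [4, 5].
2. *Plants with a one-sided numerator.* Gumussoy [1], continuing [6], treats ratios of quasi-polynomials with finitely many unstable poles, where the numerator or its conjugate has finitely many unstable roots. He factorizes these plants explicitly and puts the optimal controller of [2, 3] in the form $(H_1+F_1)/(H_2+F_2)$, with delay systems $H_i$ and FIR blocks $F_i$ of finite order.
3. *Other time-delay plants.* Partington and Sankaran [7] study when normalized coprime factors have a closed form. Controllers of fixed order can be optimized locally [8], and a given FIR block can be approximated [9]. We know of no earlier lower bound on the loss of controllers that may contain FIR blocks and arbitrarily many delays.

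The class in item 2 is fragile. An arbitrarily small extra term in one of the examples of [1] creates chains of zeros on both sides of the axis (Section 5). We ask how far the structure of [1] can be pushed for such plants. Let $\gamma_n$ be the best performance of a controller with $n$ states, counting those of its FIR blocks, and with delays of length at least $\tau$. Under the assumptions of Section 2 on the plant, the weights and $\tau$, we prove

$$\lim_{n\to\infty} n\,(\gamma_n-\gamma_{opt})^{1/2n}=\frac{e\,\kappa\,\tau}{8}. \tag{1}$$

The number $\kappa$ depends neither on the denominator nor on the weights. It is zero only for products of the two kinds of numerators in [1]. For all the other plants, the order needed for accuracy $\varepsilon$ is asymptotic to $\log(1/\varepsilon)/(2\log\log(1/\varepsilon))$.

The obstruction arises before time $\tau$. No delay line has yet produced an output, so the controller responds with a sum of $n$ exponentials. The optimal response on this interval is an entire function whose Laplace transform has branch points. We show that the performance loss controls the error on this interval linearly, and we compute the rate of the best approximation.

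The last step rests on the theory of minimal capacity of Stahl [10, 11] and of Gonchar and Rakhmanov [12]; see also [14]. Their rates hold on fixed sets in the frequency domain. They do not give (1), because here a defect of $o(n)$ in the degree costs a factor $n^{o(n)}$. The strong asymptotics of [13] require branch points in generic position. For exponential sums, [15] surveys geometric upper bounds for completely monotonic functions, and [16] relates sums with exponents in a given set to its transfinite diameter. The two-sided estimate in Proposition 1 appears to be new.

Section 2 fixes the problem. Section 3 factorizes the numerator and studies $\kappa$. Section 4 proves the main result, Proposition 2. Section 5 works out an example, and Section 6 concludes.

### Notations

- $j$: the imaginary unit; $\mathbb C_+$: the closed right half-plane.
- $\mathcal H^p$: Hardy spaces of the right half-plane; $\mathcal H^2_-=L^2\ominus\mathcal H^2$.
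- $\mathcal P_m$: polynomials of degree at most $m$; $\|f\|_K=\sup_K|f|$.
- $\hat g(t)=\frac1{2\pi j}\oint g(s)e^{st}ds$ and $\langle F,g\rangle=\frac1{2\pi j}\oint Fg\,ds$, where $g$ is holomorphic at infinity and the contour encloses its singularities.
- $c$: a positive constant independent of $n$, which may change between occurrences.

A function is *real* if $f(\bar s)=\overline{f(s)}$.

## 2. Definitions and assumptions

The plant is

$$P(s)=e^{-h_0s}\frac{q(s)}{q_d(s)},\qquad q(s)=Q(s,e^{-hs}),\qquad Q(s,z)=\sum_{i=0}^{\ell}q_i(s)z^i,$$

where $q_d=q_{d,0}+\sum_{i\ge1}q_{d,i}e^{-h_is}$ is a finite sum. The $q_i$ and $q_{d,i}$ are real polynomials with $\deg q_i\le\deg q_0\le\nu$ and $\deg q_{d,i}\le\deg q_{d,0}=\nu$. We have $h_0\ge0$ and $h,h_1,h_2,\ldots>0$.

**Assumption 1.** The asymptotic polynomial $p_\infty(z)=\lim_{s\to\infty}Q(s,z)/q_0(s)$ has a root in $|z|<1$ and none on $|z|=1$. For large $s\in\mathbb C_+$ we have $|q_d(s)|\ge c|s|^\nu$. The functions $q$ and $q_d$ have no imaginary roots and no common root in $\mathbb C_+$.

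Thus $P$ has finitely many unstable poles and infinitely many unstable zeros. The case of finitely many unstable zeros is treated in [1].

A controller $C$ is *stabilizing* if $S=(1+PC)^{-1}$, $PS$ and $CS$ lie in $\mathcal H^\infty$. With $T=1-S$, put

$$J(C)=\operatorname*{ess\,sup}_{j\mathbb R}\big(|W_1S|^2+|W_2T|^2\big)^{1/2},\qquad \gamma_{opt}=\inf_{C\text{ stabilizing}}J(C).$$

On the imaginary axis write $w=|W_1|^2+|W_2|^2$ and $w_0=|W_1W_2|^2/w$.

**Assumption 2.** The weights are real rational functions without imaginary poles, $W_1$ is proper, and

$$\inf_{j\mathbb R}w|P|^2>0,\qquad \gamma_{opt}>\gamma_0:=\max\Big\{|W_1(\infty)|,\ \sup_{j\mathbb R}\sqrt{w_0}\Big\}.$$

The first inequality makes $W_2$ compensate the relative degree of $P$. The second excludes problems in which the optimum is not above the level set by the weights alone.

**Definition 1.** Fix $\tau>0$ no larger than any positive number among $h,h_0,h_1,\ldots$ The class $\mathcal C_n$ consists of the controllers

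$$C=C_{11}+C_{12}\Delta(I-C_{22}\Delta)^{-1}C_{21},\qquad \Delta=\operatorname{diag}(e^{-t_is}),\quad t_i\ge\tau,$$

where $\Delta$ has any finite size and $(C_{ik})$ is a real proper rational matrix of McMillan degree at most $n$. We let $\gamma_n$ be the infimum of $J$ over the stabilizing members of $\mathcal C_n$.

Cancellations inside $C$ are allowed. An FIR block $\sum_i b_i(s)e^{-t_is}/a(s)$ therefore costs $\deg a$ states. A lower limit on the delays is needed because a very short delay in a loop imitates an integrator.

For large $|s|$, let $Q_+(s,z)$ be the monic polynomial in $z$ whose roots are those of $Q(s,\cdot)$ in the unit disc, and let $\ell_+$ be its degree. Write $Q=q_0Q_+Q_-$. Power sums of these roots are contour integrals over $|z|=1$. Hence the coefficients of $Q_\pm$ are real algebraic functions of $s$, holomorphic at infinity.

**Definition 2.** Put

$$Q_+^\#(s,z)=z^{\ell_+}Q_+(-s,1/z),\qquad \Pi(s,z)=Q_+^\#(s,z)\,\frac{Q_-(s,z)}{Q_-(s,0)}.$$

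The *capacity of the numerator*, $\kappa$, is the infimum of the logarithmic capacities of compact sets with connected complement outside which the coefficients of $\Pi$ extend as single-valued meromorphic functions.

Note that $\Pi(s,0)=1$, and that $\Pi$ has no zeros in $|z|\le1$ for $s$ near or at infinity.

## 3. Inner/Outer Factorization and Capacity of the Numerator

The outer factor of $q$ is explicit up to one scalar function.

**Lemma 1.** *There is a real entire function $N$ such that $q/N$ is inner and $|N|\asymp|s+1|^{\deg q_0}$ on $\mathbb C_+$. For large $|s|$,*

$$N(s)=u(s)\,\Pi(s,e^{-hs}), \tag{2}$$

*where $u$ is meromorphic at infinity.*

*Proof.* The real function $f(s)=Q_+(s,e^{-hs})/Q_+^\#(s,e^{-hs})$ is meromorphic for large $|s|$ and satisfies $f(s)f(-s)=1$. Choose a large circle $|s|=R$ free of its zeros and poles. The identity shows that the winding number of $f$ on this circle is zero. Near the circle write $\log f=g_++g_-$, where $g_-$ collects the negative powers of $s$. Then $g_-$ is real and odd.

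The function $fe^{-g_-}$ continues into the disc as $e^{g_+}$. It is bounded on $\mathbb C_+$ and unimodular on the imaginary axis. Let $b$ be the real Blaschke product formed with the roots of $q$ in $\mathbb C_+\cap\{|s|<R\}$, and put $N=q/(bfe^{-g_-})$. In the disc, $N$ is holomorphic and has no zeros in $\mathbb C_+$. Outside the disc, (2) holds with $u=q_0Q_-(s,0)e^{g_-}/b$. This also gives the bounds on $|N|$. ∎

Let $m_q=e^{-h_0s}q/N$, and let $m_d$ be the real Blaschke product of the unstable roots of $q_d$. Then $P=m_qN_o/m_d$ with $N_o=Nm_d/q_d$ is the factorization required in [2, 3]. It remains to understand $u$.

Suppose that $\Pi$ is not rational in $s$. For a generic real $z_0$, the algebraic function $\Pi(\cdot,z_0)$ has the same Riemann surface as $\Pi$. Stahl's results [10, Theorems 2, 4, 8, 9] give the following.

- **(S1)** The infimum in Definition 2 is attained by a unique smallest set $\Sigma$. It consists of finitely many analytic arcs and their end points. In particular $\kappa>0$, and $\Sigma$ is symmetric about the real axis.
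- **(S2)** Continuing $\Pi$ to an arc from its two sides gives two different branches.
- **(S3)** Let $G$ be the Green function of the complement of $\Sigma$ with pole at infinity. Then $\Omega=(2\,\partial G/\partial s)^2$ is rational, and the arcs are trajectories on which $\Omega\,ds^2<0$.

Extended by zero, $G$ is subharmonic on $\mathbb C$. We use the standard estimates of Bernstein–Walsh and Beurling:

$$|F|\le\|F\|_\Sigma\, e^{mG}\ \ (F\in\mathcal P_m),\qquad G=\log\frac{|s|}\kappa+O(|s|^{-1}),\qquad G=O\big(\operatorname{dist}(s,\Sigma)^{1/2}\big). \tag{3}$$

**Lemma 2.** *We have $\kappa=0$ if and only if $Q=Q_1Q_2$ with real polynomials such that, for large $|s|$, all $z$-roots of $Q_1$ lie outside the unit circle and all those of $Q_2$ lie inside. In this case $u$ is rational.*

*Proof.* By (S1), $\kappa=0$ exactly when $\Pi$ is rational. As a polynomial in $z$, $Q_-$ is a greatest common divisor of $\Pi$ and $Q$. So $Q_+$ is rational if $\Pi$ is, and the converse is clear. By Gauss's lemma, $Q_+$ is rational exactly when the stated factorization exists. In that case (2) makes $u$ meromorphic on the whole sphere. ∎

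The factors $Q_1$ and $Q_2$ are the numerators of the cases $C_1$ and $C_2$ in [1].

**Definition 3.** Let $\kappa>0$. A real germ $g$ at infinity with $g(\infty)=0$ is *adapted* if it continues meromorphically to the Riemann surface of $\Pi$ over $\mathbb C$, and different branches of $\Pi$ give different branches of $g$.

Formula (2) continues $u$ to this surface. Since $e^{-hs}$ is not algebraic, different branches of $\Pi$ give different branches of $u$. Hence every nondegenerate Möbius transform of $u$ with real rational coefficients is adapted, provided that it vanishes at infinity.

## 4. Best Performance of Controllers with FIR Structure

Throughout this section,

$$\rho_n=\Big(\frac{e\kappa\tau}{8n}\Big)^{2n}.$$

### 4.1 Approximation of an FIR kernel with $n$ states

Let $\kappa>0$, and fix an open disc $D\supset\Sigma$ centered at the origin.

**Lemma 3.** *Let $f$ be smooth and supported in $D$, with $|f|\le e^{mG}$ for an integer $m\ge1$. Then $\bar\partial\psi=f$ has a solution with $\psi=O(|s|^m)$ at infinity and $\|\psi\|_\Sigma=O(m^2)$. Moreover, the monic Chebyshev polynomials $\mathcal T_m$ of $\Sigma$ satisfy $\|\mathcal T_m\|_\Sigma=O(m^2\kappa^m)$.*

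*Proof.* Hörmander's theorem [17, Theorem 4.4.2], with the subharmonic weight $2mG$, gives a solution with

$$\int|\psi|^2e^{-2mG}(1+|s|^2)^{-2}\le\int|f|^2e^{-2mG}=O(1).$$

Outside $D$ the solution is holomorphic, so it is $O(|s|^m)$. By (3), $mG=O(1)$ on discs of radius $m^{-2}$ centered on $\Sigma$. The Cauchy–Pompeiu formula on these discs gives $\|\psi\|_\Sigma=O(m^2)$.

Let $\Phi=s+O(1)$ be holomorphic with $|\Phi|=\kappa e^G$ outside a smaller disc containing $\Sigma$. Let $\chi$ be smooth, zero near that disc and one near the complement of $D$. Solve $\bar\partial\psi=\Phi^m\bar\partial\chi$ with index $m-1$. Then $\chi\Phi^m-\psi$ is a monic polynomial of degree $m$ and norm $O(m^2\kappa^m)$. ∎

The next lemma says that the form $\langle ap,g\rangle$ is nondegenerate if $p$ may have slightly larger degree than $a$. The idea of testing a polynomial against its reflection in an arc of $\Sigma$ is due to Stahl and to Gonchar and Rakhmanov [11, 12]. We make it quantitative with Lemma 3.

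**Lemma 4.** *Let $g$ be adapted, with no poles outside $\Sigma$. There is $\beta\in[3/4,1)$ with the following property. Fix $c>0$, let $n$ be large, and let $\Lambda$ be holomorphic in $D$ with $c\le|\Lambda|\le1/c$. For every $a\in\mathcal P_n$ there is a polynomial $p\ne0$ of degree at most $n+n^\beta$ such that*

$$|\langle ap\Lambda,g\rangle|\ge e^{-n^\beta}\|a\|_\Sigma\|p\|_\Sigma .$$

*Proof.* Let $Z$ be the finite set of points of $\overline D$ that are end points of arcs, zeros or poles of $\Omega$, singularities of some branch of $g$, or points where two different branches take the same value. Let $p_Z$ be the monic polynomial with these zeros. Fix $k_0$ so that all branches of $g_0=p_Z^{k_0}g$ are bounded on $D$.

*Step 1: a maximum point away from $Z$.* Let $\alpha\in(0,1/4)$ be a small constant and $k=\lceil n^{1-\alpha}\rceil$. Put $A=ap_Z^k$, which has degree at most $n'=n+k\deg p_Z$. We may assume $\|A\|_\Sigma=1$.

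By (3), $|p_Z|\ge n^{-O(\alpha)}$ and $|A|\le e^{2k}$ on the level set $G=n^{-\alpha}$. Here and below the constants in $O(\alpha)$ do not depend on $\alpha$, and $n$ is large in terms of $\alpha$. The maximum principle gives

$$\|a\|_\Sigma\le n^{O(\alpha)k}. \tag{4}$$

Choose $s_0\in\Sigma$ with $|A(s_0)|=1$. By (4), $|p_Z(s_0)|\ge n^{-O(\alpha)}$, and so $\operatorname{dist}(s_0,Z)\ge n^{-O(\alpha)}$.

*Step 2: a local coordinate.* Put $\theta(s)=\int_{s_0}^s\sqrt{-\Omega}$. Let $[g_0]$ be the jump of $g_0$ across $\Sigma$. By (S2) it is a difference of two distinct branches. Their Puiseux expansions show that $|[g_0]|$, like $|\Omega|$, lies between fixed powers of the distance to $Z$.

We can therefore fix $\alpha$ so small that $\theta$ is a conformal coordinate on $|\theta|<2\delta$, where $\delta=n^{-1/10}$, and that

$$\theta'\qquad\text{and}\qquad \sigma=[g_0]\,\Lambda\,\frac{ds}{d\theta}$$

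are holomorphic there with moduli between $1/n$ and $n$.

By (S3), $\Sigma$ meets this coordinate disc in horizontal chords. Between them $G=\pm\operatorname{Im}\theta+\text{const}$, which cannot vanish on two chords. So the real diameter is the only chord, and $G=|\operatorname{Im}\theta|$.

*Step 3: the test polynomial.* Regard $A$ as a function of $\theta$ and set

$$F(\theta)=\overline{A(\bar\theta)}\;e^{-\sqrt n\,\theta^2}/\sigma(\theta),\qquad m=n'+\lceil\sqrt n\,\rceil .$$

From (3) and $\operatorname{Re}\theta^2=|\theta|^2-2(\operatorname{Im}\theta)^2$ we get $|F|\le n\,e^{mG}e^{-\sqrt n|\theta|^2}$.

Let $0\le\chi\le1$ be a standard cutoff, equal to one for $|\theta|\le\delta/2$ and zero for $|\theta|\ge\delta$. Then $|\bar\partial(\chi F)|\le n^{O(1)}e^{-n^{3/10}/4}e^{mG}$. Lemma 3 gives a polynomial $p_1=\chi F-\psi\in\mathcal P_m$ with $\|\psi\|_\Sigma\le e^{-n^{1/4}}$. In particular $\|p_1\|_\Sigma\le2n$.

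Take $p=p_Z^{k+k_0}p_1$, so that $apg=Ap_1g_0$. Collapsing the contour onto $\Sigma$ yields

$$2\pi|\langle ap\Lambda,g\rangle|\ge\int_{-\delta}^{\delta}\chi|A|^2e^{-\sqrt n\theta^2}d\theta-O\big(e^{-n^{1/4}}\big).$$

We have $|A|=1$ at $\theta=0$ and $|A|\le e$ for $|\theta|\le1/n'$. Cauchy's estimate gives $|A|\ge1/2$ for $|\theta|\le c/n$, so the right side is at least $c/n$.

Finally, $\deg p\le n+O(k)$, and (4) gives $\|a\|_\Sigma\|p\|_\Sigma\le n^{O(k)}$. Any $\beta\in(1-\alpha,1)$ works. ∎

Let $E_n(g)$ be the infimum of $\|\hat g-\hat r\|_{[0,\tau]}$ over strictly proper rational functions $r$ of degree at most $n$.

**Proposition 1.** *For every adapted $g$ there is $\beta<1$ such that*

$$E_n(g)=\rho_n\exp O(n^\beta\log n).$$

*The upper bound is attained by a real $r=b/a$, where $a$ is monic of degree $n$, with roots in $|s|\le\sqrt n$ and coefficients of size at most $e^{O(n)}$.*

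*Proof.* The function $g$ has finitely many poles outside $\Sigma$. Subtracting their principal parts shifts $n$ by a constant, so we assume that there are none. Take $\beta$ from Lemma 4 and put $k=\lceil n^\beta\rceil$. We write $x\lesssim y$ for $x\le e^{O(k)}y$. By Stirling's formula,

$$\frac{(\kappa\tau/4)^M}{M!}=\rho_n e^{O(k\log n)}\qquad\text{if } M=2n+O(k). \tag{5}$$

*Lower bound.* Let $M=2n+k$, and define $L>0$ by $L^M=M!\,(4/\tau)^M$. Let $\varphi$ be the multiple of $t^M(\tau-t)^M$ on $[0,\tau]$ with integral one. Rodrigues' formula for the Legendre polynomials and the bound $\binom{2M}M\le4^M$ give

$$|\varphi|\le(2M+1)/\tau,\qquad|\varphi^{(M)}|\le(2M+1)L^M/\tau .$$

Extend $\varphi$ by zero. By Plancherel's theorem, $\|\varphi^{(i)}\|_2$ is log-convex in $i\le M$. Hence $\|\varphi^{(i)}\|_1\le(2M+1)L^i$ for $0\le i\le M$.

The function $\Lambda(s)=\int e^{st}\varphi(t)dt$ tends to $e^{s\tau/2}$ uniformly on $D$. Given $r=b/a$ with $a\in\mathcal P_n$, take $p$ from Lemma 4 and write $F=ap=\sum F_is^i\in\mathcal P_M$. Since $F(d/dt)\hat r=0$, integration by parts gives

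$$\langle F\Lambda,g\rangle=\int_0^\tau\varphi\;F(d/dt)\hat g\,dt=\int_0^\tau(\hat g-\hat r)\,F(-d/dt)\varphi\,dt .$$

Because $L\asymp M$, Cauchy's estimate on $|s|=L$ and (3) give $|F_i|L^i\lesssim\|F\|_\Sigma(L/\kappa)^M$. The left side has modulus at least $e^{-k}\|F\|_\Sigma$. Therefore $\|\hat g-\hat r\|_{[0,\tau]}\gtrsim(\kappa/L)^M$, and (5) gives the lower bound.

*Upper bound.* Matching Taylor coefficients at $t=0$ would lose a factor $4^{2n}$. We instead match those of a small perturbation of $\hat g$, chosen by a fixed point argument. Now put

$$m=n-2k,\qquad M=n+m,\qquad M'=M-k,\qquad X=\kappa^Mn^{-2k/3}.$$

Let $\mathcal K$ be the compact convex set of real functions

$$y(s)=\sum_{i<M'}y_is^{-i-1}\quad\text{with}\quad|y_i|\le X\frac{\tau^{M'-i}}{(M'-i)!}.$$

Let $F\in\mathcal P_M$ and $y\in\mathcal K$, and let $[\,\cdot\,]_-$ denote the part of a Laurent series with negative powers. On $|s|=\sqrt n$ we have $|y|\le Xn^{-M'/2}e^{\tau\sqrt n}$. By (3) and Cauchy's estimates,

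$$|\langle F,y\rangle|+|[Fy]_-|\lesssim n^{-k/6}\|F\|_\Sigma\qquad(|s|=\sqrt n). \tag{6}$$

Next surround $\Sigma$ by polygons at distance $\asymp n^{-2}$ from it, of total length $n^{O(1)}$. There $|F|=O(\|F\|_\Sigma)$ and $|g|\le n^{O(1)}$. Cauchy's formula gives

$$|\langle F,g\rangle|+|[Fg]_-|\lesssim\|F\|_\Sigma\qquad(|s|=\sqrt n). \tag{7}$$

By Lemma 4 and (6), for every $p\in\mathcal P_{m-1}$ there is a nonzero $a_1\in\mathcal P_{n-k}$ with $|\langle a_1p,g+y\rangle|\gtrsim\|a_1\|_\Sigma\|p\|_\Sigma$. By duality, the linear system

$$\langle(\mathcal T_n+a_1)p,\;g+y\rangle=0\qquad(p\in\mathcal P_{m-1}) \tag{8}$$

has full row rank and a solution $a_1\in\mathcal P_{n-k}$ with $\|a_1\|_\Sigma\lesssim\kappa^n$. By symmetry the solution can be taken real.

John's theorem provides a Euclidean norm on the real polynomials in $\mathcal P_{n-k}$ within a factor $\sqrt n$ of $\|\cdot\|_\Sigma$. Choose the solution of least Euclidean norm. It satisfies the same bound and depends continuously on $y$.

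Put $a=\mathcal T_n+a_1$. Its coefficients are at most $e^{O(n)}$ by (3). The zeros of $\mathcal T_i$ lie in the convex hull of $\Sigma$. So for $|s|\ge\sqrt n$ and $i\le n$ we have $|\mathcal T_i|\gtrsim|s|^i$, whereas $|a_1|\lesssim|s|^nn^{-k/2}$. Hence $|a|\gtrsim|s|^n$ for $|s|\ge\sqrt n$.

Let $b$ be the polynomial part of $a(g+y)$, and let $r=b/a$. By (8), $g+y-r=O(s^{-M-1})$. With $F=a\mathcal T_m$ it follows that

$$g+y-r=[F(g+y)]_-/F .$$

By (6) and (7), this is $\lesssim(\kappa/\sqrt n)^M$ in modulus on $|s|=\sqrt n$. Thus $f=\hat g+\hat y-\hat r$ vanishes to order $M$ at zero, and $|f^{(M)}|\lesssim\kappa^M$ on $[0,\tau]$. Integrating $k$ times and using $k\ge n^{3/4}$,

$$\|f^{(M')}\|_{[0,\tau]}\lesssim\kappa^M/k!\lesssim\kappa^Mn^{-3k/4}.$$

For large $n$ this norm is at most $X$.

Let $\hat y^{new}\in\mathcal P_{M'-1}$ interpolate $f$ at the $M'$ Chebyshev points of $[0,\tau]$. By Rolle's theorem, the $i$-th derivative of $f-\hat y^{new}$ has $M'-i$ zeros there. It is therefore bounded by $X\tau^{M'-i}/(M'-i)!$. Evaluating at $t=0$ shows that $y^{new}\in\mathcal K$.

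By Brouwer's theorem, the continuous map $y\mapsto y^{new}$ has a fixed point. At this point $\hat g-\hat r=f-\hat y^{new}$, so

$$\|\hat g-\hat r\|_{[0,\tau]}\le2X(\tau/4)^{M'}/M'! .$$

Now (5) completes the proof. ∎

### 4.2 Optimal and nearly optimal closed loops

Formula (9) below is of the type obtained in [2, 3]. We derive it from a Schmidt vector because the same vector yields (10). It is essential that (10) is linear in the loss. The usual $L^2$ argument gives only its square root.

**Lemma 5.** *Under Assumptions 1 and 2, $\gamma_{opt}$ is attained, and*

$$T_{opt}=\frac{\lambda m_q}{1-\mu m_q} \tag{9}$$

*with real rational functions $\lambda\not\equiv0$ and $\mu$, where $|\mu(\infty)|<1$. There are constants $\sigma_1,\nu_1>0$ such that every stabilizing $C$ satisfies*

$$|CS-T_{opt}/P|(s)\le\big(J(C)^2-\gamma_{opt}^2\big)|s|^{\nu_1}\qquad(\operatorname{Re}s\ge\sigma_1). \tag{10}$$

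*Proof.* Let $V$ be real rational, without zeros or poles in $\mathbb C_+$, with $|V|^2=w/(\gamma_{opt}^2-w_0)$ on the axis. Let $R$ be the rational function equal to $V|W_1|^2/w$ there. Completing the square gives

$$|W_1S|^2+|W_2T|^2-\gamma_{opt}^2=(\gamma_{opt}^2-w_0)\big(|VT-R|^2-1\big). \tag{11}$$

Also $|R|^2=(|W_1|^2-w_0)/(\gamma_{opt}^2-w_0)$. So $R$ is bounded on the axis and $|R(\infty)|<1$.

By Assumption 2, $1/V$ and $1/(VN_o)$ lie in $\mathcal H^\infty$. Hence $T$ comes from a stabilizing controller of finite cost exactly when $VT\in m_q\mathcal H^\infty$ and $1-T\in m_d\mathcal H^\infty$. Equivalently,

$$VT=m_q(X_0+m_dY),\qquad Y\in\mathcal H^\infty,$$

where $X_0$ is a fixed real, stable, strictly proper rational function interpolating $V/m_q$ at the zeros of $m_d$. Then

$$\phi:=\frac{VT-R}{m_qm_d}=\phi_0+Y,\qquad\phi_0=\frac{X_0}{m_d}-\frac R{m_qm_d}.$$

By (11), $\inf_Y\|\phi\|_\infty=1$. By Nehari's theorem [18] the infimum is attained, and the Hankel operator with symbol $\phi_0$ has norm one.

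The function $\phi_0+R(\infty)/(m_qm_d)$ is continuous on the axis and vanishes at infinity, so its Hankel operator is compact [18]. The essential norm is thus at most $|R(\infty)|<1$, and the norm is attained at some real $v_1\in\mathcal H^2$. Consequently $|\phi_{opt}|=1$ and $\phi_{opt}v_1=\bar v_2$ on the axis, with a real $v_2\in\mathcal H^2$. Normalizing one of $v_1\pm v_2$, we get a real $v\in\mathcal H^2$ and a sign $\varsigma$ with

$$\phi_{opt}v=\varsigma\bar v,\qquad\int|v(j\omega)|^2d\omega=1 .$$

Put $X_1=X_0+m_dY_{opt}$. The last equation and its conjugate read

$$X_1v=R\,\bar m_qv+\varsigma m_d\bar v,\qquad\bar m_qv=\varsigma m_d(\bar m_q\bar X_1-\bar R)\bar v. \tag{12}$$

Together they show that $\xi=X_1v\in\mathcal H^2$ lies in $b\mathcal H^2_-$ for a finite Blaschke product $b$. So $\xi$ is rational. Eliminating $\bar v$ from (12) gives

$$(1-|R|^2)v=\varsigma m_d\bar\xi-\bar R\,\xi\,m_q .$$

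Hence $\xi\not\equiv0$, and $v$ is a nonzero rational multiple of $1-\mu m_q$, where

$$\mu(s)=\varsigma\,\frac{R(-s)\,\xi(s)}{m_d(s)\,\xi(-s)}.$$

We have $|\mu(\infty)|=|R(\infty)|<1$, and $T_{opt}=m_q\xi/(Vv)$ gives (9).

Now let $C$ have finite cost and put $\delta=\|\phi\|_\infty-1$. By (11),

$$2(\gamma_{opt}^2-\gamma_0^2)\,\delta\le J(C)^2-\gamma_{opt}^2 .$$

The function $\Psi=\varsigma(Y_{opt}-Y)v^2$ lies in $\mathcal H^1$, so its integral over the axis is zero. On the axis $\Psi=|v|^2-\varsigma\phi v^2$, and so $\operatorname{Re}\Psi\ge-\delta|v|^2$. It follows that $\|\operatorname{Re}\Psi\|_1\le2\delta$, and

$$|\Psi(s)|=\Big|\frac1\pi\int\frac{\operatorname{Re}\Psi(j\omega)}{s-j\omega}\,d\omega\Big|\le\delta\qquad(\operatorname{Re}s\ge1).$$

Finally $CS-T_{opt}/P=-\varsigma\Psi\,m_dq_d/(VNv^2)$. Since $|\mu(\infty)|<1$, the factor $1-\mu m_q$ is bounded away from zero in a right half-plane. There the multiplier of $\Psi$ grows at most polynomially, which proves (10). ∎

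### 4.3 Performance loss of controllers of order $n$

We can now prove the main result.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let $\tau$ be as in Definition 1.*

*(a) If $\kappa=0$, then $\gamma_n=\gamma_{opt}$ for all large $n$.*

*(b) If $\kappa>0$, then there is $\beta<1$ such that*

$$\gamma_n-\gamma_{opt}=\Big(\frac{e\kappa\tau}{8n}\Big)^{2n}\exp O(n^\beta\log n).$$

*The upper bound is attained by controllers $(H_1+F_1)/(H_2+F_2)$, where $H_1,H_2$ are stable delay systems of bounded order, $F_1$ is a fixed FIR block, and $F_2$ is an FIR block with $O(n)$ delays and support in $[0,h_0+\ell h]$.*

*Proof.* Let $\tilde q_0=q_0$ if $h_0=0$, and $\tilde q_0=0$ otherwise.

*Lower bound in (b).* Let $C\in\mathcal C_n$ be stabilizing. In some right half-plane,

$$C=C_{11}+O(e^{-\tau\operatorname{Re}s}),\qquad P=P^0+O(e^{-\tau\operatorname{Re}s}),\qquad P^0=\tilde q_0/q_{d,0}. \tag{13}$$

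Since $S$ is bounded, $1+P^0C_{11}$ does not vanish at infinity. So $CS=K^0+O(e^{-\tau\operatorname{Re}s})$, where $K^0=C_{11}/(1+P^0C_{11})$ is proper and of degree at most $n+\nu$.

By (9) and (2), in a right half-plane,

$$\frac{T_{opt}}P=\frac{\lambda q_d}{N-\mu e^{-h_0s}q}=K^0_{opt}+O\big(|s|^{\nu_2}e^{-\tau\operatorname{Re}s}\big),\qquad K^0_{opt}=\frac{\lambda q_{d,0}}{u-\mu\tilde q_0}.$$

Here $\nu_2\ge\nu_1$ is a fixed integer, which we take so large that $K^0_{opt}=O(|s|^{\nu_2})$. Then $g=s^{-\nu_2-2}K^0_{opt}$ is adapted. Put $r=s^{-\nu_2-2}K^0$.

Consider the inverse Laplace transform of $s^{-\nu_2-2}(T_{opt}/P-CS)$ on $[0,\tau]$. Moving the line of integration to the right shows that it equals $\hat g-\hat r$. Integrating on $\operatorname{Re}s=\sigma_1$ and using (10) bounds it by a fixed multiple of $J(C)^2-\gamma_{opt}^2$. Thus

$$J(C)^2-\gamma_{opt}^2\ge c\,E_{n+\nu+\nu_2+2}(g),$$

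with $c$ independent of $C$. Proposition 1 gives the lower bound.

*A form of the optimal controller that can be perturbed.* Let $P_1=e^{-h_0s}q/(s+1)^\nu$ and $P_2=q_d/(s+1)^\nu$. The function $P_2N(1-\mu m_q)$ is meromorphic, and its modulus is $\asymp|s|^{\deg q_0}$ for large $s\in\mathbb C_+$. So there is a real rational $\vartheta$ for which $U=\vartheta P_2N(1-\mu m_q)$ is a unit of $\mathcal H^\infty$. Put

$$A=\frac{UT_{opt}}{P_1}=\vartheta\lambda q_d,\qquad B=\frac{U(1-T_{opt})}{P_2}=\vartheta\big(N-(\lambda+\mu)e^{-h_0s}q\big).$$

Both lie in $\mathcal H^\infty$, by the description of closed loops in the proof of Lemma 5, and $P_1A+P_2B=U$.

If $\|\tilde B-B\|_\infty$ is small, then $\tilde U=P_1A+P_2\tilde B$ is also a unit. So $A/\tilde B$ is stabilizing, with $T=T_{opt}U/\tilde U$. Since $\sqrt w\,T_{opt}$ is bounded,

$$J(A/\tilde B)\le\gamma_{opt}+O(\|\tilde B-B\|_\infty). \tag{14}$$

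By (2), $B=\sum_iB_i(s)e^{-\tau_is}$ for large $|s|$. The distinct delays $0=\tau_0<\tau_1<\cdots$ are the numbers $kh$ and $h_0+kh$ with $0\le k\le\ell$. The $B_i$ are meromorphic at infinity. They have no pole there, since $B$ is bounded on the axis.

The impulse response of $B$ therefore consists of impulses $B_i(\infty)$ at the $\tau_i$ and the function

$$f(t)=\sum_{\tau_i\le t}\hat B_i(t-\tau_i).$$

For $t>h_0+\ell h$, $f(t)$ is the sum of the residues of $B(s)e^{st}$ at finitely many stable poles. So the impulses and this tail form a stable delay system $H_2$ of finite order. The same argument gives $A=H_1+F_1$. Here $F_1$ has finite order because the coefficients of $A$ are rational, as in [1, Proposition 2].

*Part (a).* By Lemma 2 the $B_i$ are rational. For small $\varepsilon\ne0$, the controllers $A/(B+\varepsilon)$ lie in one class $\mathcal C_n$. Now apply (14).

*Upper bound in (b).* The germ $g=B_0-B_0(\infty)$ is adapted, because $B_0=\vartheta(u-(\lambda+\mu)\tilde q_0)$. On $[0,\tau)$ we have $f=\hat g$. Replace it there by $\tilde f=\hat r$, with $r=b/a$ from Proposition 1.

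Divide $[\tau,h_0+\ell h]$ into $O(n)$ intervals of length at most $c_1/n$, with no $\tau_i$ in their interiors. On each, let $\tilde f$ solve $a(d/dt)\tilde f=0$ and have the same first $n$ Taylor coefficients as $f$ at the left end.

Integration over a fixed circle gives $|a(d/dt)f|\le e^{O(n)}$. The impulse response of $1/a$ has modulus at most $e^{\sqrt n\,t}t^{n-1}/(n-1)!$. So on these intervals

$$|f-\tilde f|\le e^{O(n)}(c_1/n)^n/n!\le\rho_n,$$

if the constant $c_1$ is small enough.

Let $F_2$ be the Laplace transform of $\tilde f$ on $[0,h_0+\ell h]$. All pieces solve the same differential equation. Hence $F_2=\sum_ib_i(s)e^{-t_is}/a(s)$, with $O(n)$ terms, $\deg b_i<n$, and every nonzero $t_i\ge\tau$. If $B_0(\infty)=0$, add the constant $\rho_n$ to $H_2$. Then $\tilde B=H_2+F_2$ satisfies

$$\|\tilde B-B\|_\infty\le\rho_n\exp O(n^\beta\log n).$$

The rational coefficients of $A$ and $\tilde B$ are proper and have a common denominator of degree $n+O(1)$. The delay-free coefficient of $\tilde B$ is biproper. Dividing by it expresses the controller output through the input and delayed copies of the input and output. The resulting proper rational row has McMillan degree at most $n+O(1)$. Thus $A/\tilde B\in\mathcal C_{n+O(1)}$, and (14) completes the proof. ∎

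The lower bound used only (13). It therefore also covers controllers with arbitrary infinite dimensional parts, provided that these parts act after time $\tau$.

**Corollary 1.** *In case (b), the least $n$ with $\gamma_n\le\gamma_{opt}+\varepsilon$ is*

$$(1+o(1))\,\frac{\log(1/\varepsilon)}{2\log\log(1/\varepsilon)}\qquad(\varepsilon\to0).$$

*If the controller may use only the delay lengths $\tau_i$ and $h_i$, the least order is larger by a factor of at most $2+o(1)$.*

*Proof.* The first claim follows from $\log(\gamma_n-\gamma_{opt})\sim-2n\log n$. For the second, take $a=s^n$ and replace $f$ on each $[\tau_i,\tau_{i+1}]$ by its Taylor polynomial. The error is at most $e^{O(n)}/n!$, and (14) applies. ∎

## 5. Numerical Example

We add one term to the numerator of the plant $P_3$ of [1], and use the weights chosen there for $P_2$:

$$P(s)=\frac{s+3+(2s-2)e^{-0.4s}+\eta\, e^{-0.8s}}{s^2+se^{-0.2s}+5e^{-0.5s}},\qquad W_1=\frac{0.1s+1}{s+2},\qquad W_2=0.2(s+1.1).$$

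For $\eta=0$ the plant is admissible in the sense of [1]. Let $\eta\in(0,1/3)$ be rational. The Appendix checks Assumptions 1 and 2.

The asymptotic polynomial is still $1+2z$, so the test in [1, Corollary 1] does not detect the change. That test needs the most delayed term to have full degree. Here the new term adds a stable chain of retarded type.

The $z$-roots of $Q$ are

$$\zeta_\pm(s)=\frac{1-s\pm\sqrt{d(s)}}\eta,\qquad d(s)=s^2-(2+\eta)s+1-3\eta,$$

with $\zeta_+\to-1/2$ and $\zeta_-\to\infty$ as $s\to\infty$. Thus

$$\Pi=\big(1-z\zeta_+(-s)\big)\big(1-z/\zeta_-(s)\big).$$

The polynomial $d$ has roots $0<s_1<s_2$. The four branches of $\Pi$ are distinct, so $\Pi$ is single-valued exactly where $\sqrt{d(s)}$ and $\sqrt{d(-s)}$ both are.

A set allowed in Definition 2 must therefore connect $s_1$ to $s_2$ and $-s_1$ to $-s_2$. Projection onto the real axis does not increase capacity. So $\kappa$ is the capacity of $[-s_2,-s_1]\cup[s_1,s_2]$:

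$$\kappa=\tfrac12\sqrt{s_2^2-s_1^2}=\tfrac12(2+\eta)^{1/2}(16\eta+\eta^2)^{1/4}.$$

This is positive however small $\eta$ is. For $\eta=1/5$ we get $s_1=1/5$, $s_2=2$ and $\kappa=3\sqrt{11}/10$. With $\tau=0.2$,

$$\lim_{n\to\infty}n(\gamma_n-\gamma_{opt})^{1/2n}=\frac{3e\sqrt{11}}{400}\approx0.0676 .$$

## 6. Concluding remarks

Under Assumptions 1 and 2, the finite structure of [1] reaches the optimal performance for products of its two kinds of numerators and for no others. For the remaining plants we found the rate at which the loss decays with the order, including its geometric constant. The FIR structure attains this rate, and no other arrangement of delays of length at least $\tau$ improves on it.

If the controller is confined to the fixed delays $\tau_i$ and $h_i$, Corollary 1 determines the order only within a factor of two. We have not treated incommensurate numerator delays, or strictly proper plants with proper weights.

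## Appendix: The assumptions in the example

*Assumption 1.* The denominator is retarded. Its roots in $\mathbb C_+$ are $s_\pm\approx0.4672\pm1.8891j$, as computed in [1].

An imaginary root of $q$ would give a common zero of $Q(s,z)$ and $z^2Q(-s,1/z)$. A common root of $q$ and $q_d$ would give a common zero of $Q(s,x^4)$ and $s^2+sx^2+5x^5$, with $x=e^{-0.1s}$. Both pairs of polynomials are coprime and have rational coefficients. In either case $s$ and $e^{-0.1s}$ would both be algebraic. The Hermite–Lindemann theorem then forces $s=0$, but $q(0)=1+\eta\ne0$.

*Assumption 2.* On the axis, $|P|\asymp|s+1|^{-1}$ and $|W_2|\asymp|s+1|$, so $\inf w|P|^2>0$.

For a stabilizing controller of finite cost, $W_2T\in\mathcal H^\infty$ and $T(s_+)=1$. Hence $\gamma_{opt}\ge|W_2(s_+)|>0.49$.

On the other hand, $\sqrt{w_0}\le\min(|W_1|,|W_2|)$. We have $|W_2(j\omega)|<0.41$ for $|\omega|\le1.7$ and $|W_1(j\omega)|<0.39$ for $|\omega|\ge1.7$. Since $W_1(\infty)=0.1$, it follows that $\gamma_0\le0.41<\gamma_{opt}$.
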